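# The substring probability of two hidden Markov models

Claude

*Autonomous unpublished manuscript*

### Abstract

The co-emission probability of two hidden Markov models is the probability that they independently generate the same sequence, and it can be computed in polynomial time. We study the probability that the sequence of the first model is a *substring* of the sequence of the second. This probability is #P-hard to compute for ungapped binary profiles, and it can be irrational for left-right models with rational parameters. We give two algorithms that approximate it with relative error $\varepsilon$ for all models that have rational parameters and stop with probability one. The first is deterministic. Its running time is polynomial in the input size, $1/\varepsilon$, and the largest expected length that the second model generates from any of its states. The second is randomised and is polynomial in the input size and $1/\varepsilon$ alone, even when both sequences are exponentially long. If the second model may run forever, approximation is coNP-hard.

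### Introduction

A hidden Markov model describes a family of sequences by a probability distribution, so two families can be compared by comparing their models. Lyngsø, Pedersen and Nielsen (Lyngsø, Pedersen, & Nielsen 1999) based such comparisons on the co-emission probability and gave an efficient algorithm for it. Equality is the wrong test when one model describes a domain and the other a whole protein. Their closing discussion therefore suggests asking only that one sequence be a substring of the other, and remarks that the algorithm is easily adapted by summing over alignments.

A sum over alignments counts a pair of sequences once for each occurrence of the first in the second. It thus gives the expected number of occurrences, which may be far greater than one. In this paper we ask whether the probability itself can be computed. We know of no earlier treatment of this question.

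Much is known when the pattern is fixed. The probability that a given word occurs in a random text is governed by the periods of the word (Guibas & Odlyzko 1981), and exact algorithms exist for sets of words in texts generated by hidden Markov models (Régnier *et al.* 2014). Kociumaka et al. (Kociumaka, Pissis, & Radoszewski 2016) let both pattern and text be uncertain, but ask whether some single string is likely enough under both. Lyngsø and Pedersen (Lyngsø & Pedersen 2002) prove hardness for the $L_1$ and $L_\infty$ distances between models.

The closest general tool is the sampling method for unions of events (Karp, Luby, & Madras 1989). Applied to our problem, it gives a randomised algorithm whose running time is polynomial in the length of the text. We improve on this in two separate ways. Theorem 1 removes the randomness, by showing that repeated occurrences matter only for a short list of patterns. Theorem 2 removes the dependence on length. It contains as a special case the approximate counting of the words of a given length accepted by a nondeterministic automaton (Arenas *et al.* 2021). Its algorithm alternately extends and thins a weighted list of strings, as do recent schemes for total variation distance (Bhattacharyya *et al.* 2026) and for counting words (Vatsa & Eiers 2026). Those schemes take time polynomial in the length of the strings, whereas our strings may be too long to write down.

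We begin by fixing notation, defining the substring probability, and showing that exact computation is hard. We then present the deterministic algorithm, followed by the randomised algorithm for long sequences. We end by discussing the limits of both.

### Hidden Markov models

Let $M_1$ and $M_2$ be models over a finite alphabet $\Sigma$, with rational probabilities written in binary. Except in the last section, we assume that each reaches its end-state with probability one. Unreachable and silent states can be eliminated in polynomial time. The model $M_1$ is then given by an initial row vector $\alpha$, an $n\times n$ matrix $T_a$ for each symbol $a$, and a column vector $\eta$ of stopping probabilities. Here $(T_a)_{ij}$ is the probability of moving from $i$ to $j$ while emitting $a$. For $x=a_1\cdots a_k$ put $T_x=T_{a_1}\cdots T_{a_k}$. Then $M_1$ generates $x$ with probability $P(x)=\alpha T_x\eta$. In the same way, $M_2$ has $m$ states and is given by $\beta$, $B_a$ and $\zeta$.

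Let $\mathbf 1$ be the all-ones vector, and put

$$G=\Big(I-\sum_a B_a\Big)^{-1},\qquad g=\beta G,\qquad L=\Big\lceil\max_q\,(G\mathbf 1)_q\Big\rceil .$$

The entry $G_{qq'}$ is the expected number of visits to $q'$ from $q$, and $(G\mathbf 1)_q$ is one more than the expected number of symbols emitted from $q$. The number $L$ has polynomially many bits, but its value may be exponential. Applying Markov's inequality $k$ times gives, from any state,

$$\Pr[M_2\text{ emits at least }2Lk\text{ symbols}]\le 2^{-k}.\tag{1}$$

The output from $q$ begins with $x$ with probability $(B_x\mathbf 1)_q$. We write $\|x\|=\max_q(B_x\mathbf 1)_q$. This is the maximum row sum of $B_x$, so $\|xy\|\le\|x\|\,\|y\|\le1$.

A string has *period* $p$ if symbols $p$ places apart are equal. We write $v^\omega$ for $vvv\cdots$. A string with periods $p$ and $d$ and length at least $p+d$ has period $\gcd(p,d)$ (Fine & Wilf 1965).

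### Substring probability of two models

**Definition 1** *Let $h(x)$ be the probability that $x$ is a substring of the output of $M_2$. The substring probability of $M_1$ in $M_2$ is*

$$S=\sum_{x\in\Sigma^*}P(x)\,h(x).$$

The expected number of occurrences of $x$ is $e(x)=gB_x\mathbf 1\le L\|x\|$. Conditioning on the moment at which the first occurrence ends gives $h(x)\le e(x)\le Lh(x)$. With $E=\sum_xP(x)e(x)$ we therefore have

$$E/L\le S\le E.\tag{2}$$

The number $E$ is what the co-emission method computes. Put $C=\sum_aT_a\otimes B_a$. The matrix $(I-C)^{-1}=\sum_xT_x\otimes B_x$ has row sums at most $L$, and the patterns beginning with $u$ contribute

$$E(u)=\sum_zP(uz)e(uz)=(\alpha T_u\otimes gB_u)(I-C)^{-1}(\eta\otimes\mathbf 1).\tag{3}$$

Taking $u$ empty gives $E$ in polynomial time. If $E=0$ then $S=0$, so our algorithms assume $E>0$. Throughout, $0<\varepsilon<1$.

For a single pattern we use a matrix form of the correlation formula of Guibas and Odlyzko. The empty string has $h=1$, so let $x$ be non-empty, and let $x_{(p)}$ be its suffix of length $p$. Given that an occurrence has just ended in $q$, let $K_{qq'}$ be the probability that there is a next occurrence and that it ends in $q'$. Counting the present occurrence, the later ones that overlap it, and those that do not, we get

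$$H_x:=\sum_{j\ge0}K^j=I+\sum_{p<|x|\text{ a period of }x}B_{x_{(p)}}+GB_x .$$

The vector $(I-K)\mathbf 1$ holds the probabilities that the present occurrence is the last. Hence

$$h(x)=gB_xH_x^{-1}\mathbf 1.\tag{4}$$

This computes $h(x)$ exactly in time polynomial in the input size and $|x|$. We will also need it when $x$ is given by a *straight-line program*, that is, a context-free grammar generating only $x$.

**Lemma 1** *Let $x$ be given by a straight-line program. The entries of $T_x$ and $B_x$ can be computed with relative error $2^{-k}$, and $P(x)h(x)$ with absolute error $2^{-k}$, in time polynomial in $k$ and the sizes of the models and the program.*

*Proof.* Multiply the matrices along the program in floating point, with exponents in binary. No subtraction occurs, so the relative error is at most that of $O((n+m)|x|)$ roundings, and polynomially many bits suffice.

The periods of $x$ form $O(\log|x|)$ disjoint arithmetic progressions. These, and a program for any given suffix, can be found in polynomial time (Gąsieniec *et al.* 1996; Lifshits 2007). If $p$ is a period and $p+d\le|x|$, then $x_{(p+d)}=x_{(d)}x_{(p)}$. The progression $p,p+d,\dots,p+jd$ thus contributes $(\sum_{i=0}^jB_{x_{(d)}}^i)B_{x_{(p)}}$ to $H_x$. This can be evaluated by repeated doubling, again without subtraction. Finally, $H_x^{-1}=I-K$ has absolute row sums at most 2, so (4) needs $H_x$ to only polynomially many bits. $\square$

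The inverse in (4) makes the sum over all patterns difficult.

**Proposition 1** *(a) There are left-right models with rational parameters for which $S$ is irrational. (b) Computing $S$ is #P-hard under polynomial-time Turing reductions, even for profile models over $\{0,1\}$ with only match-states.*

*Proof.* (a) Let $M_2$ have one state, in which it emits 0, emits 1 or stops, each with probability $1/3$. Let $M_1$ generate $0^j1$ with probability $2\cdot3^{-j-1}$. This string has no period less than its length, so (4) gives $h(0^j1)=1/(3^j+1)$, and

$$S=1-\frac23\sum_{j\ge0}\frac1{3^j+1}.$$

The sum $\sum_{j\ge1}1/(q^j+r)$ is irrational for every integer $q\ge2$ and positive rational $r$ (Borwein 1991).

(b) We reduce from counting the independent sets of a graph, which is #P-hard (Valiant 1979). Let the graph have vertices $1,\dots,k$ and $r\ge1$ edges. The model $M_1$ generates $110\,x_10\,x_20\cdots x_k0$, where the $x_i$ are independent fair bits. For each edge $uv$, the model $M_2$ generates a segment $c10\,y_10\,y_20\cdots y_k0$. Here $y_u=y_v=1$, the other $y_i$ are fair bits, and $c=1$ with probability $t$, all independently.

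The string 11 can occur only at the start of a segment, so the pattern occurs exactly when it equals a segment. If $\iota(x)$ is the number of edges $uv$ with $x_u=x_v=1$, then

$$2^k(1-S)=\sum_{x\in\{0,1\}^k}\big(1-t\,2^{2-k}\big)^{\iota(x)}.$$

This polynomial in $t$ is determined by its values at $t=0,1/r,\dots,1$. Its value at $t=2^{k-2}$ is the number of independent sets. $\square$

### A deterministic approximation

The gap between $E$ and $S$ comes from patterns that occur more than once. A model with few states cannot remember an improbable string well enough to emit it again. The following lemma makes this precise, and it allows the two copies to overlap.

**Lemma 2** *Let $Z$ be the output of a hidden Markov model with $N$ states, and let $\mathcal X$ be a prefix-free set of non-empty strings. For $u\in\mathcal X$, let $F_u$ be an event of probability at most $\tau$ on which $Z$ begins with $u$. Then for every $p\ge1$,*

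$$\sum_{u\in\mathcal X}\Pr[F_u,\text{ and }u\text{ follows the first }p\text{ symbols of }Z]\le\sqrt{\tau N}.$$

*Proof.* On the event in question, write $Z=vZ'$ with $|v|=p$. As $u$ is a prefix of both $Z'$ and $vZ'$, it is a prefix of $vu$, and hence of $v^\omega$. At most one member of $\mathcal X$ is a prefix of $v^\omega$, so $v$ determines $u$.

Let $c_u$ be the probability that $Z$ has at least $p$ symbols and that these determine $u$. Let $d_u$ be the sum, over all states, of the probability that the output from that state begins with $u$. Then $\sum c_u\le1$ and $\sum d_u\le N$. By the Markov property, the term for $u$ is at most $\min(\tau,c_ud_u)\le\sqrt{\tau c_ud_u}$. The Cauchy–Schwarz inequality completes the proof. $\square$

It should therefore be enough to correct $E$ on the patterns that carry much of its weight. Put

$$k=\lceil\log_2(2L/\varepsilon)\rceil,\qquad t=2Lk,\qquad\tau=\frac{\varepsilon^2}{8nmL^2t^2},\qquad\mathcal H=\{u:E(u)\ge\tau E\}.$$

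**Theorem 1** *Let $M_1$ and $M_2$ have rational parameters and stop with probability one. Then $|\mathcal H|\le nmL/\tau$, and*

$$S'=E-\sum_{x\in\mathcal H}P(x)\big(e(x)-h(x)\big)$$

*satisfies $S\le S'\le(1+\varepsilon)S$. It can be computed deterministically in time polynomial in the input size, $L$ and $1/\varepsilon$.*

*Proof.* By (3), $E$ is the total weight of the paths in the product of the two models, and $\sum_uE(u)$ is the total weight of these paths with one visit marked. Split a path at its first visit to the marked state $s$ and at the mark. This shows that the marks at $s$ contribute at most $((I-C)^{-1})_{ss}E\le LE$. Hence $|\mathcal H|\tau E\le nmLE$.

The set $\mathcal H$ is closed under prefixes, so its strings are shorter than $|\mathcal H|$. It can be listed by extending strings one symbol at a time and testing them with (3), as in the search for most probable strings (de la Higuera & Oncina 2011). Together with (4), this gives the running time.

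To bound the error, draw a pair $(x,z)$ with probability $P(x)\,gB_xB_z\zeta/E$. The pair represents an occurrence of the pattern $x$ together with the rest $z$ of the text. It is generated by a weighted automaton with $nm+m\le2nm$ states. The automaton starts with weights $\alpha\otimes g$, emits $x$ using $T_a\otimes B_a$, moves silently from $(i,q)$ to $q$ with weight $\eta_i$, and continues as $M_2$.

Normalising the path weights gives a hidden Markov model for $xz$. Indeed, if $W_s$ is the total weight of the terminating paths from $s$, we discard the states with $W_s=0$ and multiply the weight of each transition $s\to s'$ by $W_{s'}/W_s$. In this model, $u$ is a prefix of $x$ with probability $E(u)/E$.

Since $e(x)-h(x)$ is the expected number of occurrences that are not the last,

$$S'-S=E\cdot\Pr[x\notin\mathcal H,\text{ and }x\text{ follows the first }p\text{ symbols of }xz\text{ for some }p\ge1].$$

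Any such $p$ is at most $|z|$, and $\Pr[|z|\ge t]\le2^{-k}$ by (1). For each $p<t$ we apply Lemma 2. Let $\mathcal X$ be the set of strings outside $\mathcal H$ whose proper prefixes are all in $\mathcal H$, and let $F_u$ be the event that $u$ is a prefix of $x$. Every $x\notin\mathcal H$ has a prefix in $\mathcal X$, and that prefix recurs wherever $x$ does. By (2),

$$0\le S'-S\le E\big(2^{-k}+t\sqrt{2nm\tau}\big)\le\varepsilon E/L\le\varepsilon S.\qquad\square$$

If $M_2$ is a left-right model whose self-loops have probability at most $\rho<1$, then $L\le\lceil m/(1-\rho)\rceil$. For fixed $\rho$, the algorithm is thus fully polynomial on profile models, including those of Proposition 1(b).

### Extension to long sequences

When $L$ is exponential, the bounds in (2) are far apart, and the patterns that matter may themselves be exponentially long. We first show that these patterns consist of few periodic pieces. We then show that the length of a piece can be sampled, and that a weighted list of partial patterns can be kept short.

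Let $\mathcal W$ be the set of strings $v$ with $1\le|v|\le m$ and $\|v\|>1/2$. Each state accounts for at most one such string of each length. Hence $|\mathcal W|\le m^2$, and $\mathcal W$ can be listed by extending prefixes.

**Definition 2** *A repeat is the empty string or a substring of $v^\omega$ with $v\in\mathcal W$. A block is a string $ra$ that is not a repeat, where $r$ is a repeat and $a\in\Sigma$. A stem is a concatenation of zero or more blocks.*

Substrings of repeats are repeats, and there are at most $m^3$ repeats of each length. Every string factors uniquely as a sequence of blocks followed by a repeat: we keep cutting off the shortest prefix that is not a repeat.

Let $b$ be the least positive integer with $2^{-b}\le\varepsilon E/(4L^2)$. It is polynomially bounded. Call $x$ *significant* if $\|x\|>2^{-b}$. By (2),

$$\sum_{x\text{ not significant}}P(x)e(x)\le L2^{-b}\le\varepsilon S/4.\tag{5}$$

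**Lemma 3** *A significant string $x$ has length less than $2Lb$ and fewer than $2mb$ blocks. If it is not a repeat and has least period $p$, then $|x|\le3mbp$.*

*Proof.* Write $y_t$ for $y$ with its first $t$ symbols deleted. We claim that if $|y|\ge2m$ and $\|y\|>1/2$, then $y_m$ is a repeat. Each of $y_0,\dots,y_m$ has norm above $1/2$. So for some $s<t\le m$, one state emits each of $y_s$ and $y_t$ as a prefix with probability above $1/2$. These two events intersect, so $y_t$ is a prefix of $y_s$. Thus $y_m$ has period $t-s\le m$, and its first $t-s$ symbols form a member of $\mathcal W$. This proves the claim.

A significant string cannot contain $b$ disjoint substrings of norm at most $1/2$. By (1), any $2L$ consecutive symbols form such a substring. By the claim, so do any $2m$ consecutive blocks, since deleting $m$ symbols leaves the last block intact. This gives the first two bounds.

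Now suppose that a substring $y$ of length $p+2m$ has norm above $1/2$. Then $y_m$ is a substring of some $v^\omega$ with $v\in\mathcal W$, and it has period $\gcd(p,|v|)$. Let $w$ be its prefix of that length. The first $p$ symbols of $y_m$ form a power of $w$, so $x$ is a substring of $w^\omega$. The first $|v|$ symbols also form a power of $w$, so $w^\omega$ is a suffix of $v^\omega$. Hence $x$ is a repeat. If $x$ is not a repeat, there is no such $y$, and $|x|<b(p+2m)\le3mbp$. $\square$

The last bound limits how often a pattern can overlap itself, which lets us replace $h$ by a simpler function in the analysis. Let $\pi_q=g_q/G_{qq}$ be the probability that $M_2$ visits $q$. Put $\hat h(x)=h(x)$ if $x$ is a repeat, and otherwise

$$\hat h(x)=\sum_q\pi_q\min\big(1,\;G_{qq}(B_x\mathbf 1)_q\big).\tag{6}$$

**Lemma 4** *We have $h\le\hat h$, and $\hat S:=\sum_xP(x)\hat h(x)\le5m^2bS$.*

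*Proof.* Only strings that are not repeats need attention. Say that an occurrence starts in $q$ if the model is in $q$ just before its first symbol. With $\lambda=G_{qq}(B_x\mathbf 1)_q$, the expected number of such occurrences is $\pi_q\lambda$. The probability that there is one is at most $\pi_q\min(1,\lambda)$. Thus $h\le\hat h\le e$.

Let $x$ be significant, and condition on the moment at which the first occurrence starting in $q$ ends. Occurrences start at least a least period apart, so by Lemma 3 at most $3mb$ have started in $q$ before this moment. The expected number that start in $q$ from this moment on is at most $\lambda$. Hence $\pi_q\lambda\le h(x)(3mb+\lambda)$, which gives $\pi_q\min(1,\lambda)\le4mb\,h(x)$. Summing over $q$ gives $\hat h(x)\le4m^2b\,h(x)$. The other strings contribute at most $S$ by (5). $\square$

For a stem $x$, let $U(x)=\sum_zP(xz)\hat h(xz)$. Grouping the strings $z$ by their first piece gives

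$$U(x)=\sum_{\ell\ge0}U_\ell(x),\qquad U_\ell(x)=\sum_{\substack{r\text{ a repeat}\\|r|=\ell}}\Big(P(xr)\hat h(xr)+\sum_{a:\;ra\text{ a block}}U(xra)\Big).\tag{7}$$

There are too many lengths $\ell$ to try them all. Sampling would fail if a single large $\ell$ could carry most of the sum. The next two lemmas rule this out.

**Lemma 5** *Let $T$ and $B$ be non-negative square matrices of orders $n$ and $m$, with row sums at most 1. Let $c_j=\xi T^j\xi'$ and $d_j=\chi B^j\chi'$ for non-negative vectors $\xi,\xi',\chi,\chi'$, and put $f_j=c_j\min(1,d_j)$. Then*

$$f_k\le\frac{n^2m^2}{k+1}\sum_{j=0}^kf_j .$$

*Proof.* Assume $f_k>0$. Draw a path $i_0,\dots,i_k$ with probability proportional to its contribution to $c_k$. Independently draw $q_0,\dots,q_k$ in the same way for $d_k$. For a pair $s=(i,q)$ and $0\le j\le k$, let $F_{s,j}$ be the event that the joint path visits $s$ and is at $s$ exactly $j$ steps after its first visit. Exactly $k+1$ of these events occur, one for each time. So $p_j=\max_s\Pr[F_{s,j}]$ satisfies $\sum_jp_j\ge(k+1)/(nm)$.

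Fix $s$, $j$ and the second path. From a first path for which $F_{s,j}$ holds, delete the $j$ steps that follow the first joint visit to $s$. The place of deletion can be recovered from the shortened path: it is the first time at which that path is at $i$ and the second path is at $q$. The deleted part is a closed walk at $i$, and all such walks together have weight $(T^j)_{ii}\le1$. The first paths in question therefore have total weight at most $c_{k-j}$.

Averaging over the second path gives $c_{k-j}\ge p_jc_k$, and by symmetry $d_{k-j}\ge p_jd_k$. Thus $f_{k-j}\ge p_j^2f_k$. Finally, $\sum_jp_j^2\ge(k+1)/(nm)^2$ by the Cauchy–Schwarz inequality. $\square$

**Lemma 6** *For every stem $x$ and every $\ell\ge0$,*

$$U_\ell(x)\le\frac{3n^2m^6(|\Sigma|+1)}{\ell+1}\,U(x).$$

*Proof.* It suffices to bound each of the at most $m^3(|\Sigma|+1)$ terms of $U_\ell(x)$ by $3n^2m^3U(x)/(\ell+1)$. This is trivial for $\ell<2m$. Otherwise write $r=v^kr'$, where $v$ is a rotation of a member of $\mathcal W$, and $r'$ is a prefix of $v^\omega$ with $2m\le|r'|<3m$. Then $\ell+1\le3m(k+1)$, and every $v^jr'$ is a repeat.

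If $ra$ is a block, then $r'a$ is not a repeat. For suppose that $r'a$ had a period $d\le m$. Then $a$ would equal, in turn, the symbols $d$, $d+|v|$ and $|v|$ places before it, and $ra$ would be a prefix of $v^\omega$. It follows that every $v^jr'a$ is a block.

Replacing $k$ by $j=0,\dots,k$ in our term thus gives distinct terms of (7), whose sum is at most $U(x)$. By (6), the term is, as a function of $j$, a non-negative combination of sequences of the form in Lemma 5, with $T=T_v$ and $B=B_v$. That lemma gives the bound. The one exception is the term $P(v^jr')h(v^jr')$, which arises for empty $x$. Here $h(v^jr')$ is non-increasing in $j$, so it suffices to apply Lemma 5 to $P(v^jr')$ with $d_j=1$. $\square$

To keep the list short we use sensitivity sampling (Langberg & Schulman 2010), treating the truncation in (6) one scale at a time, as is done for robust loss functions (Musco *et al.* 2022). The *features* of $x$ are the $D=nm^2(1+\lfloor\log_2L\rfloor)$ numbers

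$$\varphi(x)=(\alpha T_x)_i\,\min\big(1,2^s(B_x)_{qq'}\big),$$

indexed by states $i,q,q'$ and integers $0\le s\le\log_2L$.

**Lemma 7** *There are constants $\gamma_\varphi\ge0$ such that every non-empty stem $x$ satisfies*

$$\sum_\varphi\gamma_\varphi\varphi(x)\le U(x)\le2m\sum_\varphi\gamma_\varphi\varphi(x).$$

*Proof.* No extension of $x$ is a repeat, so

$$U(x)=\sum_{z,i,q}\pi_q(T_z\eta)_i\,(\alpha T_x)_i\min\Big(1,\sum_{q'}\lambda_{zqq'}(B_x)_{qq'}\Big),$$

where $\lambda_{zqq'}=G_{qq}(B_z\mathbf 1)_{q'}\le L$ does not depend on $x$. For $m$ non-negative numbers $y_{q'}$, the value $\min(1,\sum y_{q'})$ lies between $\frac1m\sum\min(1,y_{q'})$ and $\sum\min(1,y_{q'})$. Now let $0\le y\le1$. If $\lambda<1$, then $\min(1,\lambda y)=\lambda\min(1,y)$. If $2^s\le\lambda<2^{s+1}$ with $s\ge0$, then $\min(1,\lambda y)$ lies between $\min(1,2^sy)$ and twice that. Collecting terms gives the constants. $\square$

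We can now describe the algorithm, which needs neither $U$ nor the $\gamma_\varphi$. Put $R=2mb$. Let $f(x)=P(x)h(x)$ if $x$ has fewer than $R$ blocks and length less than $2Lb$, and let $f(x)=0$ otherwise.

Let $\sigma$ be the least power of two with $2^\sigma>2Lb$. We draw a length $\ell$ by choosing $s$ uniformly from $\{0,\dots,\sigma-1\}$, and then $\ell+1$ uniformly from $\{2^s,\dots,2^{s+1}-1\}$. The resulting distribution $\nu$ covers every $\ell<2Lb$, and $\nu(\ell)\ge1/(\sigma(\ell+1))$ on its support. Put

$$\Gamma=\max\big(8mD,\;3n^2m^6(|\Sigma|+1)\sigma\big),\qquad J=\lceil2400\,R\,\Gamma m^4b^2/\varepsilon^2\rceil .$$

The algorithm keeps a total, initially 0, and a list of weighted stems, initially the empty stem with weight 1. It performs the following two steps $R$ times and returns the total.

**extension step** Draw $J$ lengths independently from $\nu$. For each drawn $\ell$, each stem $x$ of weight $w$ in the list, and each repeat $r$ of length $\ell$, put $w'=w/(J\nu(\ell))$ and add $w'f(xr)$ to the total. For each block $ra$, enter $xra$ with weight $w'$ in a new list. The new list replaces the old one.

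**thinning step** If every feature vanishes on the list, empty it. Otherwise let $p_y$ be the probability of obtaining the entry $y$, of weight $w_y$, as follows: choose uniformly a feature $\varphi$ that does not vanish on the list, and then choose an entry with probability proportional to $w_y\varphi(y)$. Using Lemma 1, compute a distribution $\tilde p\ge p/4$ whose values are positive binary fractions of polynomial length. Replace the list by $J$ independent draws from $\tilde p$, giving a drawn entry $y$ the weight $w_y/(J\tilde p_y)$.

**Theorem 2** *Let $M_1$ and $M_2$ have rational parameters and stop with probability one. With probability at least $3/4$, the algorithm returns a number between $(1-\varepsilon)S$ and $(1+\varepsilon)S$. It uses a number of bit operations polynomial in the input size and $1/\varepsilon$.*

*Proof.* Put $V(x)=\sum_zf(xz)$. It decomposes as in (7), with each term at most the corresponding term of $U$, and with no contribution from lengths outside the support of $\nu$. Consider

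$$\Phi=\text{total}+\sum_{\text{list}}w_yV(y),\qquad\Psi=\sum_{\text{list}}w_yU(y).$$

Initially $\Psi=\hat S$, and $\Phi$ lies between $(1-\varepsilon/4)S$ and $S$ by (5) and Lemma 3. At the end every listed stem has $R$ blocks, so $\Phi$ is the output.

Each step replaces the list's contribution $\sum_ic_i$ to $\Phi$ by the mean of $J$ independent terms $c_i/\mu_i$, where $i$ is drawn from a distribution $\mu$. The index $i$ is a length in an extension step and an entry in a thinning step. The new $\Psi$ is at most the corresponding mean of $\hat c_i/\mu_i$, where $\hat c_i\ge c_i$ is formed with $U$ in place of $V$, and $\sum_i\hat c_i\le\Psi$.

In both steps $\hat c_i\le\Gamma\mu_i\Psi$. For extension this is Lemma 6. For thinning, every feature satisfies $w_y\varphi(y)\le Dp_y\sum_{y'}w_{y'}\varphi(y')$, so Lemma 7 gives $w_yU(y)\le2mDp_y\Psi\le\Gamma\tilde p_y\Psi$. If the list is emptied, then $\Psi=0$ by the same lemma, and nothing changes.

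It follows that $\sum_i\hat c_i^2/\mu_i\le\Gamma\Psi^2$. Hence $\Phi$ is a martingale whose increments have conditional variance at most $\Gamma\Psi^2/J$, and each step multiplies the expectation of $\Psi^2$ by at most $1+\Gamma/J$. There are $2R$ steps and $J\ge2R\Gamma$, so that expectation never exceeds $3\hat S^2$. By Lemma 4, the output has variance at most

$$6R\Gamma\hat S^2/J\le\varepsilon^2S^2/16.$$

By Chebyshev's inequality, it is within $\varepsilon S/2$ of its mean with probability at least $3/4$.

It remains to bound the running time. A list has at most $J^2m^3|\Sigma|$ entries. Every string handled consists of at most $R$ repeats and $R$ further symbols, so it has a straight-line program of polynomial size. Two repeats of equal length are equal if their first $2m$ symbols agree. A prefix of $v^\omega$ of length at least $2m$ remains a repeat exactly when the appended symbol continues $v^\omega$, as in the proof of Lemma 6. Repeats and blocks of a given length can therefore be listed in polynomial time. Each weight is a product of at most $2R$ rationals of polynomial length. So Lemma 1 evaluates the total with absolute error at most $\varepsilon E/(4L)\le\varepsilon S/4$ in polynomial time. The three errors add up to at most $\varepsilon S$. $\square$

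Taking the median of $O(\log(1/\delta))$ independent outputs lowers the failure probability to $\delta$.

### Discussion

One would like an algorithm that is both deterministic and independent of length, or one that allows a text that never ends. The following proposition shows what each would entail.

**Proposition 2** *(a) Suppose that $S$ can be approximated deterministically with relative error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. Then so can the number of words of length $k$, given in unary, accepted by a nondeterministic automaton over $\{0,1\}$. (b) If $M_2$ need not stop, it is coNP-hard to distinguish $S=1$ from $S\le1/2$.*

*Proof.* Take an automaton with one initial state and $c$ transitions. We may assume that it accepts some word of length $k\ge1$. Unroll it for $k$ steps and delete the states that lie on no accepting path. Following outgoing transitions uniformly at random then generates exactly the accepted words $y$ of length $k$, each with probability $Q(y)\ge c^{-k}$. Let $M_2$ emit independent segments $\#y$, stopping after each with probability $\theta$.

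(a) Let $M_1$ emit $\#x$ with $x$ uniform in $\{0,1\}^k$, and take $\theta=\varepsilon c^{-k}$. Then $h(\#x)=Q(x)/(Q(x)+\theta-\theta Q(x))$. This is 0 for rejected words and at least $1-\varepsilon$ for accepted words, so $2^kS$ approximates the count.

(b) Take $\theta=0$, and let $M_1$ emit independent uniform segments $\#x$, stopping after each with probability $4^{-k}$. The text almost surely contains every finite sequence of accepted segments. If all words of length $k$ are accepted, then $S=1$. Otherwise $S\le\sum_{j\ge1}4^{-k}(1-2^{-k})^j\le2^{-k}$. Deciding between these cases is coNP-hard, since the satisfying assignments of a DNF formula are accepted by an automaton of polynomial size. $\square$

The other two relaxations named by Lyngsø, Pedersen and Nielsen can be computed exactly. For equality of lengths, one identifies all symbols. For subsequences, one counts only the leftmost embedding. This amounts to evaluating (3) for empty $u$, with $\beta$ in place of $g$ and $(I-\sum_{c\ne a}B_c)^{-1}B_a$ in place of $B_a$. Among the three, the substring relation is thus the only hard one.

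Our polynomials have high degree, and we have not implemented either algorithm. We leave open whether left-right models with arbitrary self-loop probabilities admit a deterministic scheme that is polynomial in the input size and $1/\varepsilon$. Proposition 2(a) does not cover this case, since its text model has cycles other than self-loops.

### References

- Arenas, M.; Croquevielle, L. A.; Jayaram, R.; and Riveros, C. 2021. #NFA admits an FPRAS: Efficient enumeration, counting, and uniform generation for logspace classes. *Journal of the ACM* 68(6).
- Bhattacharyya, A.; Cormode, G.; Fu, Y.; and Meel, K. S. 2026. Total variation distance estimation through domain reduction. arXiv:2609.18707.
- Borwein, P. B. 1991. On the irrationality of $\sum(1/(q^n+r))$. *Journal of Number Theory* 37:253–259.
- de la Higuera, C., and Oncina, J. 2011. Finding the most probable string and the consensus string: An algorithmic study. In *Proceedings of the 12th International Conference on Parsing Technologies*, 26–36.
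- Fine, N. J., and Wilf, H. S. 1965. Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society* 16:109–114.
- Gąsieniec, L.; Karpinski, M.; Plandowski, W.; and Rytter, W. 1996. Efficient algorithms for Lempel-Ziv encoding. In *Proceedings of the 5th Scandinavian Workshop on Algorithm Theory (SWAT)*, 392–403.
- Guibas, L. J., and Odlyzko, A. M. 1981. String overlaps, pattern matching, and nontransitive games. *Journal of Combinatorial Theory, Series A* 30:183–208.
- Karp, R. M.; Luby, M.; and Madras, N. 1989. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms* 10:429–448.
- Kociumaka, T.; Pissis, S. P.; and Radoszewski, J. 2016. Pattern matching and consensus problems on weighted sequences and profiles. In *Proceedings of the 27th International Symposium on Algorithms and Computation (ISAAC)*, article 46.
- Langberg, M., and Schulman, L. J. 2010. Universal $\varepsilon$-approximators for integrals. In *Proceedings of the 21st ACM-SIAM Symposium on Discrete Algorithms (SODA)*, 598–607.
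- Lifshits, Y. 2007. Processing compressed texts: A tractability border. In *Proceedings of the 18th Symposium on Combinatorial Pattern Matching (CPM)*, 228–240. Preliminary version: arXiv:cs/0604058.
- Lyngsø, R. B., and Pedersen, C. N. S. 2002. The consensus string problem and the complexity of comparing hidden Markov models. *Journal of Computer and System Sciences* 65:545–569.
- Lyngsø, R. B.; Pedersen, C. N. S.; and Nielsen, H. 1999. Metrics and similarity measures for hidden Markov models. In *Proceedings of the 7th International Conference on Intelligent Systems for Molecular Biology (ISMB)*, 178–186.
- Musco, C.; Musco, C.; Woodruff, D. P.; and Yasuda, T. 2022. Active linear regression for $\ell_p$ norms and beyond. In *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science (FOCS)*.
- Régnier, M.; Furletova, E.; Yakovlev, V.; and Roytberg, M. 2014. Analysis of pattern overlaps and exact computation of P-values of pattern occurrences numbers: Case of hidden Markov models. *Algorithms for Molecular Biology* 9:25.
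- Valiant, L. G. 1979. The complexity of enumeration and reliability problems. *SIAM Journal on Computing* 8:410–421.
- Vatsa, A., and Eiers, W. 2026. A simple unbiased estimator for #CFG and #DNNF. arXiv:2612.23540.
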